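# Additive Regret Bounds for Bid Optimisation in Sponsored Search Auctions with Renewable Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser takes part in $U$ periods of $T$ second-price auctions. Her budget is refilled in every period, market prices are drawn from an unknown distribution, and she sees a price only when she wins. We ask how much she must lose against the optimal policy that knows the distribution. Adding up estimation errors suggests a regret of order $\sqrt{UT}$. We show that the two time scales need not multiply in this way. When the budget limits the number of wins, the minimax regret is $\tilde\Theta(\sqrt T+\sqrt U)$, whatever the relative sizes of $U$ and $T$. When it limits spending, as in the model of Amin *et al.* and Tran-Thanh *et al.*, we obtain regret $\tilde O(\sqrt T+T^{1/4}\sqrt U)$, which is optimal for $U\le\sqrt T$. The upper bounds are uniform over all distributions on a given price grid, and need no margin or non-degeneracy condition. Both are achieved by an optimistic product-limit algorithm that solves one Markov decision process per period.

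## 1 Introduction

Sponsored search campaigns usually run on a daily budget. A bidding agent therefore faces two time scales. Within a day, she has to ration the budget over many auctions. Across days, the budget is reset, but her knowledge of the market is kept.

Amin *et al.* [2] formalised this setting as a Markov decision process (MDP) with independent, identically distributed market prices. Observations are censored, as a lost auction reveals only that the price exceeded the bid. Their Greedy Product-Limit (GPL) algorithm solves the MDP for the Kaplan–Meier estimate [13] of the price distribution, and it approached the optimal policy quickly in experiments. Tran-Thanh *et al.* [15] gave an $O(\sqrt T)$ regret bound for a variant of GPL. That bound covers a single period, its constant depends on the distribution, and its tightness was left open.

The question behind both papers is how fast the optimal policy can be learnt over a whole campaign. After $n$ observations, probabilities are known to within about $n^{-1/2}$. Charging this error to each auction gives a regret of $\sqrt{UT}$. For most learning problems, this square-root rate cannot be improved without assumptions on the instance.

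We show that budget-limited bidding is an exception. Our contributions are as follows:

- We propose the Optimistic Product-Limit (OPL) algorithm, and prove that its regret is $\tilde O(\sqrt T+T^{1/4}\sqrt U)$ for every price distribution and budget. Up to logarithms, $\sqrt T$ periods thus cost no more than one.
- When the budget counts wins, we improve this to $\tilde O(\sqrt T+\sqrt U)$ and give a matching lower bound. For $U=T$, the minimax regret is the *fourth* root of the number of auctions.
- Our lower bounds hold even without censoring. Wherever the bounds match, censoring therefore costs at most logarithmic factors on a fixed price grid.

Section 2 discusses earlier work, and Sections 3 and 4 present the model and the algorithm. The results are stated in Section 5 and proved in Sections 6 and 7. Section 8 concludes.

## 2 Related Work

The closest papers are [2] and [15], whose feedback model and benchmark we adopt. Optimistic Kaplan–Meier estimates, and their validity under adaptive censoring of discrete data, go back to Ganchev *et al.* [11]. Our warm-up builds on the pacing rule of Balseiro and Gur [4].

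A second line of work compares a single period with the optimum in hindsight. For finitely many types, the gap is bounded by an instance-dependent constant [3], even when the distribution must be learnt [14]. However, an example of Kleinberg [3, Lemma 1] shows that the optimal policy itself can be $\Omega(\sqrt T)$ below hindsight (see also [6]). A worst-case analysis through this benchmark cannot give less than $U\sqrt T$. Our hard instances are adapted from that example.

Episodic learning methods do compete with the optimal policy. For general MDPs with exogenous inputs, Wan *et al.* [16] show that the minimax regret scales as $T\sqrt U$. Optimistic reductions for monotone stochastic problems [1, 12] give $\sqrt U$ times a factor that grows with the range of the objective. Like us, Hu and Ghuge [12] compare runs of a policy in Hellinger distance. These analyses bound the error in the estimated value of a policy. Ours shows that the leading part of this error is common to all good policies, and so cancels from the regret.

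Finally, we borrow two classical ideas. One is to bound a dynamic program with martingale multipliers, as in information relaxation [7]. The other is that a concave function touched from below by a smooth one is differentiable there [5]. We need a quantitative version for a function that is only approximately concave.

## 3 Model Description

There are $U$ periods of $T$ auctions. Each period starts with an integer budget $B$, and leftovers expire. Bids lie in $\{0,\dots,C\}$, where $C\ge2$. Market prices $x_t$ are drawn independently from an unknown distribution $p$ on $\{1,\dots,C+1\}$, where $C+1$ stands for any price above the highest bid.

If the bid $y_t$ is at least $x_t$, the agent observes $x_t$, earns $r_{x_t}$, and uses $c_{x_t}$ units of budget. Otherwise she learns only that $x_t>y_t$. A bid $y\ge1$ is allowed only if $c_y$ is at most the residual budget $B_t$.

The rewards $1\ge r_1\ge\dots\ge r_C$ and integer costs $1\le c_1\le\dots\le c_C\le C$ are known. We set $r_{C+1}=0$, $c_{C+1}=C$ and $\rho_j=r_j/c_j$, and require

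$$\rho_j-\rho_{j+1}\ge C^{-2}\qquad(1\le j\le C).\tag{1}$$

This condition places no restriction on $p$. We may assume $B\le CT$. Two cases are of particular interest:

- The **click model** has $r_j=1$ and $c_j=j$. It is the model of [2, 15], with bids capped at $C$.
- The **quota model** has $r_j=(C+1-j)/C$ and $c_j=1$. The agent maximises profit subject to at most $B$ wins per period.

Profit maximisation under a spending limit, with $r_j=(C+1-j)/C$ and $c_j=j$, also satisfies (1).

We describe a distribution by its hazard rates $a\in[0,1]^C$, and call $a$ a *model*. Thus $S^a_j=\prod_{i<j}(1-a_i)$, $p^a_j=a_jS^a_j$ and $p^a_{C+1}=S^a_{C+1}$. The true model is $\theta$, for which we omit superscripts. With $k$ auctions left, the optimal value satisfies $V^a_0=0$ and

$$V^a_k(b)=V^a_{k-1}(b)+\sum_xp^a_x\,g^a_k(b,x),\qquad g^a_k(b,x)=\big(r_x+V^a_{k-1}(b-c_x)-V^a_{k-1}(b)\big)^+,\tag{2}$$

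where $g^a_k(b,x)=0$ if $x=C+1$ or $c_x>b$. This is the optimal value even for an agent who sees each price before deciding. Since the bracket is non-increasing in $x$, it is attained by the policy $\pi_a$ that bids the largest affordable $x$ with a non-negative bracket, or $0$ if there is none.

Let $G(\pi,z)$ be the expected reward of a policy $\pi$ in one period under model $z$, and let $G^*(z)=V^z_T(B)$. The regret of an algorithm is

$$R=U\,G^*(\theta)-\mathbb E[\text{total reward}].$$

## 4 Algorithms

OPL combines an estimator with a warm-up rule. Its parameters, which we have not optimised, are

$$L=4\ln(2CUT),\qquad D=20C^8\sqrt{TL},\qquad U_0=\lceil3\cdot10^6C^5L\rceil .$$

### 4.1 The Optimistic Estimator

An auction is *at risk* for price $j$ if both the bid and the price are at least $j$. Let $A_j$ be the number of past auctions at risk for $j$, and let $\bar\theta_j$ be the fraction of them with price exactly $j$. These are the Kaplan–Meier hazard estimates. Write $h(s,s')^2=(\sqrt s-\sqrt{s'})^2+(\sqrt{1-s}-\sqrt{1-s'})^2$. The *optimistic model* is

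$$a_j=\max\{s\in[0,1]:A_j\,h(\bar\theta_j,s)^2\le L\},$$

with $a_j=1$ if $A_j=0$.

### 4.2 The Warm-Up Rule

The *pacing rule* starts each period with $\lambda_1=0$. Its bid $y^0_t$ is the largest $j\le C$ with $\rho_j\ge\lambda_t$, or $0$ if there is none. With $\tilde c_t=c_{x_t}\mathbf 1\{x_t\le y^0_t\}$, it updates

$$\lambda_{t+1}=\big(\lambda_t+(\tilde c_t-B/T)/\sqrt T\big)^+ .$$

The *warm-up rule* bids the largest $y\in[y^0_t,C]$ such that every price in $(y^0_t,y]$ has been won fewer than $D$ times in the current period. Since $y\ge y^0_t$, it observes $\tilde c_t$ and can update $\lambda_t$. It stops bidding for the rest of the period once the residual budget is below $C$.

### 4.3 The OPL Algorithm

**Algorithm 1** Optimistic Product-Limit

1. In periods $1,\dots,U_0$, follow the warm-up rule.
2. At the start of each later period, compute the optimistic model $a$ from all observations so far. Solve (2), and follow $\pi_a$ throughout the period.

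OPL solves at most one MDP per period, in time $O(BCT)$, whereas GPL solves one per auction.

## 5 Performance Analysis

The notation $\tilde O$ hides factors polynomial in $C$ and $L$, and nothing that depends on $p$ or $B$. We begin with the general guarantee.

**Theorem 1** *Under (1), and in particular in the click model, the regret of OPL is $\tilde O(\sqrt T+T^{1/4}\sqrt U)$.*

When all wins use the same amount of budget, the two time scales separate completely.

**Theorem 2** *If in addition $c_1=\dots=c_C=1$, as in the quota model, the regret of OPL is $\tilde O(\sqrt T+\sqrt U)$.*

We now turn to the limits of learning.

**Theorem 3** *Let $C=2$, $B=\lfloor T/2\rfloor$, and let $T$ exceed an absolute constant. For every $U$ and every algorithm, even one that observes all past prices, there is a price distribution on which the regret is*

*(a) $\Omega\big(\sqrt T\ln(1+\min\{U,T\})\big)$ in the click model;*

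*(b) $\Omega\big(\sqrt T\ln(1+U)+\sqrt U\big)$ in the quota model.*

**Corollary 4** *As a function of $T$ and $U$, the minimax regret is $\tilde\Theta(\sqrt T+\sqrt U)$ in the quota model. In the click model, it is $\tilde\Theta(\sqrt T)$ for all $U\le\sqrt T$.*

The intuition is as follows. After $u$ periods, the value of a period is misjudged by about $\sqrt{T/u}$. However, $G^*$ is nearly concave in the price distribution, and it lies above the value of every policy, which is a smooth function. Hence all nearly optimal policies have nearly the same gradient, and the first-order error cancels when we compare them. What remains is a second-order loss of $\sqrt T/u$, plus a term caused by the indivisibility of wins.

## 6 Proofs of the Upper Bounds

In this section, $\lesssim$ and $O(\cdot)$ hide factors polynomial in $C$ and $L$. We put $K=3C^2D\lesssim\sqrt T$ and $\zeta=(UT)^{-4}$.

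We use the Azuma–Hoeffding inequality in the following form. A martingale that starts at $0$ and has $T$ increments, each confined to an interval of length one, ever exceeds $\sqrt{TL}$ with probability at most $e^{-2L}$. Note that $(2C+1)e^{-2L}\le\zeta$.

### 6.1 Preliminaries

Let $\mathbb E_{a,z}$ refer to one period in which $\pi_a$ faces prices from model $z$. Put $g_t=g^a_{T-t+1}(B_t,\cdot)$. This function takes values in $[0,1]$, is non-increasing, and vanishes above $y_t$.

Let $M_t$ be the reward of the first $t$ auctions plus $V^a_{T-t}(B_{t+1})$. By (2), $M_t-M_{t-1}=g_t(x_t)-\langle p^a,g_t\rangle$. Hence, for every stopping time $\tau\le T$,

$$\mathbb E_{a,z}M_\tau=G^*(a)+\mathbb E_{a,z}\sum_{t\le\tau}\langle p^z-p^a,g_t\rangle .\tag{3}$$

For $\tau=T$, the left side is $G(\pi_a,z)$.

For any model $e$, let $v^e_j$ be the point mass at $j$ minus the distribution on $\{j+1,\dots,C+1\}$ with hazards $e_{j+1},\dots,e_C$. Changing one hazard at a time gives

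$$p^z-p^e=\sum_{j\le C}(z_j-e_j)S^z_j\,v^e_j,\qquad 0\le\langle v^e_j,g_t\rangle\le\mathbf 1\{j\le y_t\}.\tag{4}$$

By (3) and (4), $G^*$ is non-decreasing in every hazard.

Let $H(P,Q)^2=\sum(\sqrt P-\sqrt Q)^2$. This Hellinger distance dominates total variation. The Cauchy–Schwarz and triangle inequalities give, for $L^2$ norms,

$$|\mathbb E_Pf-\mathbb E_Qf|\le H(P,Q)\big(\|f\|_P+\|f\|_Q\big),\qquad\|f\|_Q\le\|f\|_P+H(P,Q)\max|f|.\tag{5}$$

Let $H_y(a,z)$ be the distance between the laws of the observation $\min\{x,y+1\}$ under $a$ and $z$. Then $|\langle p^z-p^a,g_t\rangle|\le H_{y_t}(a,z)$, and telescoping shows that

$$H_y(a,z)^2=\sum_{j\le y}\sqrt{S^a_jS^z_j}\;h(a_j,z_j)^2.\tag{6}$$

We use one result from the literature [10, Lemma D.2]. For two laws $P,Q$ of a finite sequence, $H(P,Q)^2$ is at most seven times the $P$-expectation of the sum of the squared distances between the conditional laws of successive terms. So if $P$ and $Q$ are the laws of a policy's observations up to time $\tau$ under $a$ and $z$, then

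$$H(P,Q)^2\le7\,\mathbb E_P\sum_{t\le\tau}H_{y_t}(a,z)^2.\tag{7}$$

**Lemma 5** *Let $Y_j$ be the number of past bids of at least $j$. With probability at least $1-(UT)^{-3}$, the optimistic model satisfies, at all times and for all $j$,*
$$a_j\ge\theta_j\quad\text{and}\quad\varepsilon_j:=S_j\,h(\theta_j,a_j)^2\le\frac{18L}{1+Y_j}.$$

*Proof.* Generate each price by tossing coins with biases $\theta_1,\theta_2,\dots$ until the first success. Whether an auction is at risk for $j$ is decided before coin $j$ is tossed. The successive at-risk outcomes are therefore independent Bernoulli$(\theta_j)$ variables, however the bids are chosen. Likewise, the indicators of $\{x_t\ge j\}$ along bids of at least $j$ are independent Bernoulli$(S_j)$ variables.

Apply Chernoff bounds, using that relative entropy dominates $h^2$. Except with probability $3CUTe^{-L}$, we always have $A_jh(\bar\theta_j,\theta_j)^2\le L$, and $A_j\ge S_jY_j/2$ whenever $S_jY_j\ge8L$. Then $a_j\ge\theta_j$ and $A_jh(\theta_j,a_j)^2\le4L$. Since $h^2\le2$, we get $Y_j\varepsilon_j\le16L$ whether or not $S_jY_j\ge8L$. Also $\varepsilon_j\le2$. ∎

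Factorising a difference of squares gives

$$S_j(a_j-\theta_j)\le2\sqrt{p_j\varepsilon_j}+\varepsilon_j.\tag{8}$$

### 6.2 How Often Good Policies Bid High

Under censoring, some prices are never learnt well. We show that good policies rarely bid on them.

Let $\Phi(a)$ be the maximum of $\sum_{j\le C}r_jw_j$ subject to $0\le w_j\le Tp^a_j$ and $\sum c_jw_j\le B$. Let $w^*$ be the greedy solution for $\theta$. Let $J$ be the first index with $w^*_J<Tp_J$, or $C+1$ if there is none. Put $D_0=8C^2\sqrt{TL}$.

**Lemma 6** *Suppose that $w\ge0$, $\sum c_jw_j\le B+D_0$, $\sum r_jw_j\ge\Phi(\theta)-D_0$, and $w_j\le Tp_j+D_0$ for $j<J$. Then $|w_j-w^*_j|\le D-2\sqrt{TL}$ for all $j$.*

*Proof.* Let $e=w-w^*$. Either $\rho_J=0$ or $w^*$ exhausts the budget, so $\sum_j(\rho_J-\rho_j)c_je_j\le2D_0$. Terms with $j<J$ are at least $-D_0$, and the others are non-negative. Every term is thus at most $2CD_0$ in absolute value. By (1), $c_j|e_j|\le2C^3D_0$ for $j\ne J$.

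If $J\le C$, the cost and reward conditions now give $c_Je_J\le2C^4D_0$ and $r_Je_J\ge-2C^4D_0$. Since $r_J\ge C^{-2}$, all $|e_j|$ are at most $2C^6D_0\le D-2\sqrt{TL}$. ∎

Write $\varphi(\lambda,x)=(r_x-\lambda c_x)^+$.

**Lemma 7** *Run the pacing rule under a model $a$, ignoring the budget constraint. It spends at most $tB/T+\sqrt T+C$ in the first $t$ auctions. Its expected reward is at least $\Phi(a)-C^2\sqrt T/2$, and its reward is at least $\Phi(a)-D_0$ with probability at least $1-e^{-2L}$. Moreover, $\Phi(a)-4C^2\sqrt T\le G^*(a)\le\Phi(a)$.*

*Proof.* The rule bids $0$ when $\lambda_t>1$, so $\lambda_t\le1+C/\sqrt T$ always. Summing the updates gives the spending bound. Squaring them and summing gives $\sum_t\lambda_t(\tilde c_t-B/T)\ge-C^2\sqrt T/2$.

The reward at time $t$ is $\varphi(\lambda_t,x_t)+\lambda_t\tilde c_t$. By weak duality, $\varphi(\lambda_t,x_t)+\lambda_tB/T$ has conditional mean at least $\Phi(a)/T$. This and Azuma–Hoeffding give the reward bounds.

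Stopping when the budget falls below $C$ makes the rule feasible and loses at most $\sqrt T+2C$. Finally, the expected numbers of wins of any policy are feasible for $\Phi(a)$. ∎

With $1/0=\infty$, define caps and a pseudo-metric by

$$N_j=\min\Big\{T,\ \min_{i\le j}\frac{2(w^*_i+D)}{p_i}\Big\},\qquad d(a,z)=\max_j\sqrt{N_j}\,H_j(a,z).$$

The caps are non-increasing and at least $\sqrt T$. They satisfy $p_jN_j\ge w^*_j$, and $N_j=T$ for $j<J$.

Let $n_j(t)$ count the bids of at least $j$ in the first $t$ auctions of a period, and let $n_j=n_j(T)$. A period is *regular* if $n_j\le N_j$ for all $j$. As long as the caps are respected,

$$\sum_tH_{y_t}(a,z)^2\le C\,d(a,z)^2,\qquad\sum_tH_{y_t}(a,z)\le\sqrt{CT}\,d(a,z).\tag{9}$$

Call a price $j$ *heavy* if $w^*_j\ge4K$, and *light* otherwise. Then $p_jN_j\le3w^*_j$ for heavy $j$, and $p_jN_j\le10K$ for light $j$.

**Lemma 8** *Let $d(\theta,a)\le1$ and $d(\theta,z)\le1$, and run $\pi_a$ under $z$. With probability at least $1-\zeta$, the period is regular and $n_j\ge N_j/6$ for all heavy $j$.*

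*Proof.* We have $N_j|p^a_j-p_j|\le\sqrt T$, and likewise for $z$. Hence $Tp^a_j\ge w^*_j-\sqrt T$, and so $\Phi(a)\ge\Phi(\theta)-C\sqrt T$.

Let $\tau$ be the first time at which the next bid would exceed a cap, or $T$ if there is none. Let $W_j$ count the wins at price $j$ up to $\tau$. By Lemma 7, (9) and Azuma–Hoeffding, with probability at least $1-\zeta$,

$$M_\tau\ge\Phi(\theta)-D_0\quad\text{and}\quad|W_j-p_jn_j(\tau)|\le2\sqrt{TL}\ \text{ for all }j.$$

Let $w_j$ be $W_j$ plus the expected number of further wins at $j$ if the period were completed by $\pi_a$ under model $a$. Then $\sum r_jw_j=M_\tau$ and $\sum c_jw_j\le B$. For $j<J$, we have $w_j\le W_j+(T-\tau)p^a_j\le Tp_j+D_0$, since $N_j=T$.

Lemma 6 now gives $p_in_i(\tau)\le w^*_i+D$. Thus $n_j(\tau)+1\le2(w^*_i+D)/p_i$ whenever $i\le j$. The next bid cannot exceed a cap, so $\tau=T$ and $w=W$. Lemma 6 then also gives $p_jn_j\ge w^*_j-D$, which is at least $p_jN_j/6$ for heavy $j$. ∎

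**Lemma 9** *A warm-up period has expected regret $O(\sqrt T)$. If $B\ge2K$, then with probability at least $1-\zeta$ it has $n_j\ge N_j/(60C^2)$ for all $j$.*

*Proof.* First ignore the stopping rule. Raising the pacing bids adds at most $C\lceil D\rceil$ wins, which cost at most $2C^2D$. By Lemma 7, the spending up to time $t$ is therefore at most $tB/T+K-C$. So stopping removes at most $K$ wins, and Lemma 7 gives the regret bound. If $B\ge2K$, the stop does not occur before time $T/2$.

With probability at least $1-\zeta$, the high-probability reward bound of Lemma 7 holds together with the following. At all times and for every $k$, the number of wins at price $k$ is at most $\sqrt{TL}$ plus $p_k$ times the number of bids of at least $k$, both for the pacing bids and for the actual bids.

Fix $j$. Let $i$ be the largest heavy price not above $j$, or $0$ if there is none. Then at least $N_j/6$ auctions before the stop have $y^0_t\ge i$. This is clear for $i=0$. Otherwise, Lemma 6 applied to the wins of the pacing bids shows that their number is at least $(w^*_i-D-K)/p_i\ge N_i/6$.

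If no price in $(i,j]$ is won $D$ times before the stop, the actual bid is at least $j$ in all these auctions. Otherwise, let $k$ be the first such price to be won $D$ times. Until then, every bid of at least $k$ was at least $j$. Hence $n_j\ge D/(2p_k)$. Since $k$ is light, $N_j\le10K/p_k=30C^2D/p_k$. ∎

### 6.3 Stability of the Optimal Policy

We first show that $G^*$ is concave in the price distribution, up to a small error.

**Lemma 10** *For every model $a$ there is a vector $\Psi$ such that, for all models $z$,*
$$G^*(z)\le G^*(a)+\langle\Psi,p^z-p^a\rangle+C+2C\sqrt T\,H_C(a,z).$$

*Proof.* Draw $x_1,\dots,x_T$ from $a$. One player chooses fractions $f_t\in[0,1]$, each depending on $x_1,\dots,x_t$. Another chooses $\Lambda\in[0,1]$, depending on the whole sequence. The first receives

$$\mathbb E\Big[\sum_tf_tr_{x_t}+\Lambda\Big(B-\sum_tf_tc_{x_t}\Big)\Big].$$

Against a best response, she gets her fractional reward minus her overspending. This is at most $G^*(a)+C$. Indeed, cut off the fractions when the budget is used up, which loses at most the overspending because $r_x\le c_x$. Then buy at price $j$ whenever the integer part of the cumulative fraction at price $j$ increases. This feasible policy loses less than one win for each $j\le C$.

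The game is bilinear on compact convex sets. By the minimax theorem, some $\Lambda$ holds every $f$ to this bound. With $\lambda_t=\mathbb E[\Lambda\mid x_1,\dots,x_t]$, this says

$$\lambda_0B+\sum_t\mathbb E\,\varphi(\lambda_t,x_t)\le G^*(a)+C.$$

Couple each $x_t$ with a price $x'_t$ from $z$, independently over $t$. Then $\lambda_t$ remains a martingale in the joint filtration. Run $\pi_z$ on the prices $x'_t$, and add $\lambda_T$ times the leftover budget to its reward. This gives

$$G^*(z)\le\lambda_0B+\sum_t\mathbb E\,\varphi(\lambda_t,x'_t).\tag{10}$$

Since $\varphi$ is $C$-Lipschitz in $\lambda$,

$$\varphi(\lambda_t,x'_t)-\varphi(\lambda_t,x_t)\le\varphi(\lambda_{t-1},x'_t)-\varphi(\lambda_{t-1},x_t)+2C|\lambda_t-\lambda_{t-1}|\,\mathbf 1\{x_t\ne x'_t\}.$$

Set $\Psi_x=\sum_t\mathbb E\varphi(\lambda_{t-1},x)$. The first two terms on the right then sum in expectation to $\langle\Psi,p^z-p^a\rangle$.

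For the last term, use the maximal coupling. Given $x_1,\dots,x_T$, the probability that $x'_t\ne x_t$ is $(1-p^z_{x_t}/p^a_{x_t})^+$, whose second moment is at most $4H_C(a,z)^2$. Also, $\sum_t\mathbb E(\lambda_t-\lambda_{t-1})^2\le1/4$. Cauchy–Schwarz completes the proof. ∎

The next result is the central step. It improves on the first-order bound of $\sqrt T\delta$ without any assumption on ties in (2).

**Proposition 11** *Let $d(\theta,a)\le1/2$ and $\delta=d(a,a')\le1/(48C)$. Then*
$$G^*(a')-G(\pi_a,a')\lesssim\sqrt T\delta^2+T^{1/4}\delta+1/U.$$

*Proof.* **Smoothness.** For $e\in\{a,a'\}$, let $\psi^e=\mathbb E_{e,e}\sum_tg_t$. Let $d(a,z)\le1/2$ and $Z=\sum_t\langle p^z-p^e,g_t\rangle$, where $g_t$ belongs to $\pi_e$. By Lemma 8 and (9), the second moment of $Z$ is at most $CTd(e,z)^2+T^2\zeta$ under both $e$ and $z$. By (7), the squared distance between the two runs is $O(d(e,z)^2+T\zeta)$. Hence (3) and (5) give

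$$G(\pi_e,z)=G^*(e)+\langle\psi^e,p^z-p^e\rangle+O\big(\sqrt T\,d(e,z)^2+1/U\big).\tag{11}$$

**Reduction to gradients.** We bound the larger quantity

$$\ell=[G^*(a')-G(\pi_a,a')]+[G^*(a)-G(\pi_{a'},a)].$$

By (11), $\ell=\langle\psi^{a'}-\psi^a,p^{a'}-p^a\rangle+O(\sqrt T\delta^2+1/U)$. By (4), $p^{a'}-p^a=\sum_j\sigma_jv^a_j$, where

$$\sigma_j=(a'_j-a_j)S^{a'}_j=(1-a_j)(p^{a'}_j-p^a_j)-a_j(S^{a'}_{j+1}-S^a_{j+1}).$$

Let $\omega_j=\min\{p^a_j,S^a_{j+1}\}$ and $H_j=H_j(a,a')$. In each of the two differences on the right, the square roots of the probabilities differ by at most $H_j$. It follows that $|\sigma_j|\le4\sqrt{\omega_j}H_j+H_j^2$.

Let $k_j=|\langle\psi^{a'}-\psi^a,v^a_j\rangle|$. By (4) and Lemma 8, $k_j\le2N_j$. Therefore

$$\ell\le4\delta\sum_jk_j\sqrt{\omega_j/N_j}+O(\sqrt T\delta^2+1/U).\tag{12}$$

**Comparing gradients.** Put $s=8C\delta+T^{-1/4}/6\le1/3$. Fix $j$ and let $\kappa=s\sqrt{\omega_j/N_j}$. We claim that

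$$\kappa k_j\le\ell+O(1+\sqrt Ts^2).\tag{13}$$

If $\omega_jN_j<s^2$, then $\kappa k_j\le2s^2$ and the claim holds.

Otherwise $\kappa\le\omega_j$. So there are models $z^\pm$, differing from $a$ only in hazard $j$, with $p^{z^\pm}=p^a\pm\kappa v^a_j$. Here $H_y(a,z^\pm)^2$ vanishes for $y<j$, and is at most $2\kappa^2/\omega_j=2s^2/N_j$ for $y\ge j$. Thus $d(a,z^\pm)\le\sqrt2s<1/2$. Since $N_j\ge\sqrt T$, we also have $\sqrt TH_C(a,z^\pm)\lesssim T^{1/4}s\le1+\sqrt Ts^2$.

Apply (11) and Lemma 10 to the two sides of $G(\pi_e,z^\pm)\le G^*(z^\pm)$. This gives

$$\pm\kappa\langle\psi^e-\Psi,v^a_j\rangle\le G^*(a)-G(\pi_e,a)+O(1+\sqrt Ts^2).$$

Adding the cases $e=a$ and $e=a'$ with opposite signs eliminates $\Psi$ and proves (13).

Substitute (13) into (12). The coefficient of $\ell$ on the right is $4C\delta/s\le1/2$. Hence $\ell\lesssim\delta/s+\sqrt T\delta s+1/U$, which is the stated bound. ∎

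### 6.4 Proof of Theorem 1

By Lemma 9, the warm-up costs $O(\sqrt T)$. Call the history before a period $u>U_0$ *good* if the bounds of Lemma 5 have held so far and, in the case $B\ge2K$, every earlier period met the lower bounds on $n_j$ from Lemma 9 or Lemma 8, as appropriate.

For $B\ge2K$, a good history has $Y_j\ge U_0N_j/(60C^2)$ for all $j$, and $Y_j\ge(u-1)N_j/(60C^2)$ for heavy $j$. Therefore

$$\sum_jN_j\varepsilon_j\le(48C)^{-2},\qquad\sum_{j\text{ heavy}}N_j\varepsilon_j\lesssim1/u.\tag{14}$$

By (6), $H_y(\theta,a)^2\le\sum_{j\le y}\varepsilon_j$. So $d(\theta,a)\le1/(48C)$, and Lemma 8 applies to period $u$. By induction, all histories are good except with probability $(UT)^{-3}+U\zeta$. This event contributes $O(1)$ to the regret.

Condition on a good history, and define

$$\nu_u=\mathbb E_{a,\theta}\min\Big\{1,\sum_jn_j\varepsilon_j\Big\}.$$

Set $\nu_u=0$ on other histories. The period increases $Y_j$ by $n_j$, and $\min\{1,x\}\le2\ln(1+x)$. Lemma 5 and telescoping thus give

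$$\sum_u\mathbb E\,\nu_u\le36CL\ln(1+UT)\lesssim1.\tag{15}$$

We will show that

$$G^*(\theta)-G(\pi_a,\theta)\lesssim\sqrt T(\nu_u+1/u)+T^{1/4}\sqrt{\nu_u+1/u}.\tag{16}$$

Summing over $u$, with (15) and Cauchy–Schwarz, then proves the theorem.

**Large budgets, $B\ge2K$.** Let $a'_j=\theta_j$ for heavy $j$, and $a'_j=a_j$ for light $j$. Then $G^*(\theta)\le G^*(a')$. By (6) and (14), $\delta=d(a,a')$ satisfies $\delta\le1/(48C)$ and $\delta^2\lesssim1/u$. Proposition 11 therefore bounds $G^*(a')-G(\pi_a,a')$ as required.

It remains to compare $a'$ with $\theta$. With $Z=\sum_t\langle p^{a'}-p^a,g_t\rangle$, equation (3) gives

$$G(\pi_a,a')-G(\pi_a,\theta)=(\mathbb E_{a,a'}Z-\mathbb E_{a,\theta}Z)+\mathbb E_{a,\theta}\sum_t\langle p^{a'}-p,g_t\rangle .$$

In regular periods, $\sum_jn_j\varepsilon_j\le1$ and $|Z|\le\sqrt{CT}\delta$. By (5), (7) and Lemma 8, the first term is at most a multiple of

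$$\sqrt{\nu_u+T\zeta}\,\sqrt{T\delta^2+T^2\zeta}\lesssim\sqrt T(\nu_u+1/u).$$

By (4) and (8), the second term is at most

$$\mathbb E_{a,\theta}\sum_{j\text{ light}}\big(2\sqrt{p_jn_j}\sqrt{n_j\varepsilon_j}+n_j\varepsilon_j\big).$$

In regular periods, $p_jn_j\le10K$ for light $j$. So this term is $O(T^{1/4}\sqrt{\nu_u}+1/U)$, which proves (16).

**Small budgets, $B<2K$.** Let $\tau$ be the last $t\le T$ with $\sum_jn_j(t)\varepsilon_j\le1$. It is a stopping time, because each bid is determined by the past. Since $M_\tau\le M_T+B\,\mathbf 1\{\tau<T\}$, equation (3) gives, for any budget,

$$G(\pi_a,\theta)\ge G^*(a)+\mathbb E_{a,\theta}\sum_{t\le\tau}\langle p-p^a,g_t\rangle-B\,\mathbb P_{a,\theta}(\tau<T).\tag{17}$$

Here $G^*(a)\ge G^*(\theta)$ and $\mathbb P_{a,\theta}(\tau<T)\le\nu_u$. Moreover, $p_j\mathbb E_{a,\theta}n_j$ is an expected number of wins, so it is at most $B$. By (4), (8) and Cauchy–Schwarz, the middle term is $O(\sqrt{B\nu_u}+\nu_u)$ in absolute value. As $B\lesssim\sqrt T$, (16) follows. ∎

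### 6.5 Proof of Theorem 2

Keep $a$, $\nu_u$ and $\tau$ as above, now for any $B$. With unit costs, we can construct multipliers with no rounding loss.

Let $\mu_k(b)=V^a_k(b)-V^a_k(b-1)$ for $b\ge1$, and $\mu_k(b)=1$ for $b\le0$. Write $\operatorname{med}$ for the median of three numbers. Induction on (2) shows that $\mu_k$ is non-increasing in $b$ and obeys the recursion of Derman *et al.* [9],

$$\mu_{k+1}(b)=\sum_xp^a_x\operatorname{med}\big(r_x,\mu_k(b),\mu_k(b-1)\big).$$

Run $\pi_a$ under $a$, starting with $\lambda_0=\mu_T(B)$. At time $t$, let $k=T-t$, $b=B_t$ and $\mu=\mu_k(b)$. Suppose that $\lambda_{t-1}=\alpha\mu_{k+1}(b)+(1-\alpha)\mu_{k+1}(b+1)$ for some $\alpha\in[0,1]$. Set $\lambda_t=f_t(x_t)$, where

$$f_t(x)=\alpha\operatorname{med}\big(r_x,\mu,\mu_k(b-1)\big)+(1-\alpha)\operatorname{med}\big(r_x,\mu_k(b+1),\mu\big).$$

A win implies $r_{x_t}\ge\mu$, and a loss implies $r_{x_t}\le\mu$. In both cases $\lambda_t\in[\mu_k(B_{t+1}+1),\mu_k(B_{t+1})]$, so the construction continues. By the recursion, $\lambda_t$ is a martingale in $[0,1]$.

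The function $f_t$ is non-increasing, and $f_t(x)$ lies between $r_x$ and $\mu$. So wins have $r_{x_t}\ge\lambda_t$ and losses have $r_{x_t}\le\lambda_t$. Also, $\lambda_T=0$ if any budget is left. It follows that

$$G^*(a)=\lambda_0B+\sum_t\mathbb E\,\varphi(\lambda_t,x_t).$$

Since $a\ge\theta$, we can couple $x_t$ with a true price $x'_t\ge x_t$. The derivation of (10) applies to this martingale and coupling, and gives

$$G^*(\theta)-G^*(a)\le\sum_t\mathbb E\,\xi_t,\qquad\xi_t=\varphi(\lambda_t,x'_t)-\varphi(\lambda_t,x_t)\le0.$$

Put $\bar f_t=\max\{f_t,\mu\}$. We claim that

$$\xi_t\le g_t(x'_t)-g_t(x_t)+\bar f_t(x_t)-\bar f_t(x'_t).\tag{18}$$

If $r_{x_t}\le\mu$, both sides vanish. Otherwise $\lambda_t=\bar f_t(x_t)$ and

$$\xi_t-g_t(x'_t)+g_t(x_t)=\big(\lambda_t-\max\{r_{x'_t},\mu\}\big)^+ .$$

Then (18) holds because $\bar f_t(x'_t)$ is at most both $\lambda_t$ and $\max\{r_{x'_t},\mu\}$.

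The function $\bar f_t$ is constant above the bid, so it depends only on the censored observation. Its variance under $a$ is at most $s_t^2$, the conditional variance of $\lambda_t$. By (5),

$$\langle p^a-p,\bar f_t\rangle\le2s_tH_{y_t}(a,\theta)+H_{y_t}(a,\theta)^2 .$$

Let $X=\sum_jn_j(\tau)\varepsilon_j$, so that $\sum_{t\le\tau}H_{y_t}(a,\theta)^2\le X\le1$. Let $Z=\sum_{t\le\tau}\langle p-p^a,g_t\rangle$. Use (18) for $t\le\tau$, and $\xi_t\le0$ afterwards. Since $\sum_t\mathbb Es_t^2\le1/4$, we obtain

$$G^*(\theta)\le G^*(a)+\mathbb E_{a,a}Z+2\sqrt{\mathbb E_{a,a}X}.\tag{19}$$

We have $\mathbb E_{a,\theta}X\le\nu_u$. By (7), the stopped runs under $\theta$ and $a$ are at squared distance at most $7\nu_u$. Applying (5) to $\sqrt X$ gives $\mathbb E_{a,a}X\lesssim\nu_u$. Since $Z^2\le TX$, (5) also gives $|\mathbb E_{a,a}Z-\mathbb E_{a,\theta}Z|\lesssim\sqrt T\nu_u$.

The last term of (17) is at most $2K\nu_u$ if $B<2K$. Otherwise it is at most $CT\zeta$, since $\tau=T$ in regular periods by (14). Subtracting (17) from (19) yields

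$$G^*(\theta)-G(\pi_a,\theta)\lesssim\sqrt T\nu_u+\sqrt{\nu_u}+1/U.$$

Summing with (15) completes the proof. ∎

## 7 Proof of the Lower Bounds

For $C=2$, both models have $r_1=c_1=1$, $c_2=c$ and $r_2=c/2$. Here $c=2$ in the click model and $c=1$ in the quota model. Consider the distributions

$$p=(q,\varepsilon,1-q-\varepsilon),\qquad\varepsilon=\gamma/\sqrt T,\qquad|q-1/2|\le2\gamma/\sqrt T.$$

In this section, implied constants are absolute and independent of $\gamma$. We take $\gamma$ to be a sufficiently small constant, and then $T$ sufficiently large.

### 7.1 The Margin of the Rare Price

Extend the value function by $V_k(b)=b$ for $b<0$. Write $\nabla_cf(b)=f(b)-f(b-c)$, $\nabla=\nabla_1$ and $Q=I-q\nabla$. The gain from winning at price $2$, with $k$ further auctions to come, is $m_k=c/2-\nabla_cV_k$.

Skipping the first win shows that $0\le\nabla V_k\le1$. Hence $|m_k|\le1$, and (2) becomes $V_k=q+QV_{k-1}+\varepsilon m_{k-1}^+$ on all of $\mathbb Z$. Therefore $m_k=Qm_{k-1}-\varepsilon\nabla_cm_{k-1}^+$, and

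$$m_k=Q^km_0-\varepsilon\sum_{i<k}\nabla_cQ^{k-1-i}m_i^+.\tag{20}$$

Primes refer to $q'=q+\Delta$ with $\Delta>0$. Norms are supremum norms and the corresponding operator norms.

**Lemma 12** *There is an absolute constant $\beta>0$ such that, for all $k\le T$:*

*(a) $\|\nabla m_k\|=O((k+1)^{-1/2})$ and $\|m_k-Q^km_0\|=O(\gamma)$;*

*(b) $\|m_k-m'_k\|=O(\Delta\sqrt T)$;*

*(c) if $k\ge T/2$ and $|m_k(b)|\le1/8$, then $m_k(b)-m'_k(b)\ge\beta\Delta\sqrt T$.*

*Proof.* The norm $\|\nabla Q^k\|$ is twice the largest $\mathrm{Bin}(k,q)$ probability, so it is $O((k+1)^{-1/2})$. Since the operators commute, $\|\nabla^2Q^k\|=O(1/(k+1))$. From $\partial_qQ^k=-k\nabla Q^{k-1}$ we get $\|Q^k-Q'^k\|=O(\Delta\sqrt T)$ and $\|\nabla_c(Q^k-Q'^k)\|=O(\Delta)$.

The second bound in (a) is immediate from (20). For the first, apply $\nabla$ to (20) and use induction. The step follows from $\|\nabla m_i^+\|\le\|\nabla m_i\|$, the bound $\sum_{i<k}((k-i)(i+1))^{-1/2}=O(1)$, and the smallness of $\gamma$.

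Subtracting the two versions of (20) gives

$$\|m_k-m'_k-(Q^k-Q'^k)m_0\|=O(\gamma)\Big(\Delta\sqrt T+\max_{i<k}\|m_i-m'_i\|\Big).$$

This proves (b) by induction, and shows that the right side is $O(\gamma\Delta\sqrt T)$.

In case (c), part (a) and Chebyshev's inequality imply $|b-k/2|\le2\sqrt T$. Since $\nabla m_0$ is the indicator of $\{1,\dots,c\}$, Stirling's formula gives

$$(Q^k-Q'^k)m_0(b)\ge\int_q^{q'}k\,\mathbb P\big(\mathrm{Bin}(k-1,s)=b-1\big)\,ds\gtrsim\Delta\sqrt T.$$

This dominates the error for small $\gamma$. ∎

### 7.2 No Policy Suits Two Nearby Distributions

For a one-period policy, let $\ell(q)$ be its expected shortfall from the optimum under $q$.

**Lemma 13** *There is an absolute constant $K_0$ such that every one-period policy, even one that sees all past prices, satisfies the following.*

*(a) If $\Delta\ge K_0/T$, then $\ell(q)+\ell(q+\Delta)\gtrsim\gamma T^{3/2}\Delta^2$.*

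*(b) In the quota model, if $q_0=(1-\varepsilon)/2$ and $\Delta\le1/T$, then $\ell(q_0-\Delta)+\ell(q_0+\Delta)\gtrsim\gamma\sqrt T\Delta$.*

*Proof.* We may assume that the policy never bids $0$ while it has budget. To see this, simulate it. While our budget is positive, bid $1$ if our budget is below the simulated one, and otherwise bid the larger of $1$ and the simulated bid. By induction, our lead in reward is always at least the positive part of our deficit in budget.

The shortfall is the expected sum of the one-step losses in (2). With $X_t=m_{T-t}(B_t)$, bidding $1$ loses $\varepsilon X_t^+$ and bidding $2$ loses $\varepsilon(-X_t)^+$.

Suppose that on some set of *critical* states, the margin is at least $\eta$ under the smaller parameter and at most $-\eta$ under the larger. Let $F_y$ be the fraction of the $T$ auctions that are critical and receive bid $y$. The two price sequences are at squared Hellinger distance $O(T\Delta^2)$. Applying (5) to $\sqrt{F_2}$ shows that the two shortfalls sum to at least

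$$\varepsilon\eta T\big(\tfrac12\mathbb E[F_1+F_2]-O(T\Delta^2)\big),\tag{21}$$

where the expectation uses the smaller parameter.

It remains to show that critical states cannot be avoided. Put $t_1=\lfloor T/2\rfloor$, and let $I_j$ count the prices equal to $j$ before time $t_1$. Then

$$|B_{t_1}-(B-I_1)|\le2I_2,\qquad\mathbb EI_2\le\gamma\sqrt T.\tag{22}$$

**Part (a).** Let $\eta=\beta\Delta\sqrt T/5=O(\gamma)$. Call $(k,b)$ critical if $k\ge T/2$ and $m_k(b)\in[\eta,4\eta]$. By Lemma 12(c), such states have $m'_k(b)\le-\eta$.

For $t<t_1$, Lemma 12(a) and the recursion for $m_k$ show that $X_{t+1}-X_t$ is $O(T^{-1/2})$ and has conditional mean $O(\gamma/T)$. For large $K_0$, these increments are at most $\eta$ in absolute value.

Lemma 12(a), (22) and the central limit theorem give $|X_1|=O(\gamma)$ and $\mathbb E|X_{t_1}|\ge c/4-O(\gamma)$. Indeed, up to these errors, $X_{t_1}$ is uniform on $[-c/2,c/2]$.

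Let $\chi$ be the continuously differentiable function that equals $|x-5\eta/2|$ outside $[2\eta,3\eta]$ and is quadratic inside. Then $|\chi'|\le1$, $0\le\chi''\le2/\eta$, and $|\chi(x)-|x||\le3\eta$. Taylor's formula gives

$$\mathbb E\chi(X_{t+1})-\mathbb E\chi(X_t)\le O(\gamma/T)+O\Big(\frac1{\eta T}\Big)\,\mathbb P(X_t\in[\eta,4\eta]).$$

Summing over $t<t_1$ yields $\mathbb E[F_1+F_2]\gtrsim\eta$. Since $T\Delta^2=O(\eta^2)$, (21) is at least a constant times $\gamma\sqrt T\eta^2$.

**Part (b).** At $q=q_0$, the recursion reads

$$m_k(b)=q_0\big(m_{k-1}(b-1)+m_{k-1}(b)\big)+\varepsilon\big(\min\{m_{k-1}(b),0\}+\max\{m_{k-1}(b-1),0\}\big).$$

By induction, $m_k(b)=-m_k(k+1-b)$. So the margin is exactly zero when $2b=k+1$. Call such states critical if $k\ge T/2$. By Lemma 12(b) and (c), they have the required property with $\eta=\beta\Delta\sqrt T$.

The walk $Z_t=2B_t-(T-t+1)$ has steps $\pm1$, starts in $\{0,-1\}$, and has drift $O(\gamma/\sqrt T)$ before $t_1$. Its zeros in this range are critical states. Hence

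$$\mathbb E|Z_{t_1}|\le1+O(\gamma\sqrt T)+T\,\mathbb E[F_1+F_2].$$

By (22) and the central limit theorem, $\mathbb E|Z_{t_1}|\gtrsim\sqrt T$. Thus $\mathbb E[F_1+F_2]\gtrsim T^{-1/2}$. Since $T\Delta^2\le1/T$, (21) gives the claim. ∎

### 7.3 Proof of Theorem 3

Now fix $\gamma$, and let $R_u(q)$ be the expected regret in period $u$. Given the earlier prices and the algorithm's random seed, its behaviour in this period is a one-period policy.

If $\Delta\le\gamma/\sqrt{uT}$, the laws of the earlier prices under the two parameters are within $1/2$ in total variation. Integrating Lemma 13 over their common part shows that its bounds hold for $R_u$, up to a factor of two.

Take $\Delta=\gamma/\sqrt{uT}$, with $u\le(\gamma/K_0)^2T$. By part (a),

$$R_u(q)+R_u(q+\Delta)=\Omega(\sqrt T/u)\qquad\text{for all }q\in[1/2,\ 1/2+\gamma/\sqrt T].$$

The average of $R_u$ over $[1/2,\,1/2+2\gamma/\sqrt T]$ is therefore $\Omega(\sqrt T/u)$. Summing over $u$ shows that some $q$ has regret $\Omega(\sqrt T\ln(1+\min\{U,T\}))$ in either model. This proves (a), and also (b) for $U\le T$.

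For $U>T$ in the quota model, use part (b) of Lemma 13 with $\Delta=\gamma/\sqrt{UT}$ in every period. One of $q_0\pm\Delta$ then has regret $\Omega(\sqrt U)$. Since $\sqrt T\ln(U/T)\le2\sqrt U$, the larger of the two lower bounds gives (b). ∎

## 8 Conclusions

We showed that learning to bid with a renewable budget costs much less than the square root of the number of auctions, even under censoring and for the worst price distribution. With a limit on wins, the minimax regret is $\tilde\Theta(\sqrt T+\sqrt U)$. With a limit on spending, it is $\tilde O(\sqrt T+T^{1/4}\sqrt U)$, and this is tight for $U\le\sqrt T$.

Several questions remain. In the click model, our bounds do not match for $U>\sqrt T$, and we expect that the factor $T^{1/4}$ can be removed. Our lower bounds use prices above the highest admissible bid. The constants and the powers of $C$ in the upper bounds are large, so the results identify rates rather than a practical tuning. Finally, OPL relies on optimism and a warm-up, and we do not know whether the original GPL of [2] achieves the same rates. It would also be interesting to extend the analysis to contextual problems with restocked resources [8].
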